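# Two Average Waiting Times Determine the Net Input of a G/G/1 Queue, and One Does Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simulation calibration infers the inputs of a model by matching its outputs to data. Its standard test case is the G/G/1 queue observed through the average waiting time of a fixed number of customers. We ask whether matching such averages recovers the inputs when no parametric form is assumed. Waiting times depend only on the net input, which is the service time minus the interarrival time. Under a regularity condition on the target alone, we prove that the laws of the averages over any two window lengths determine the law of the net input. The energy distance between the outputs is equivalent to an explicit distance between the inputs. Kernel score minimization therefore recovers the net input at rate $m^{-1/2}$ from $m$ observations, and an inexact model recovers it within a constant factor of its best approximation. One average is not enough. For every window length we construct two different queues with exactly the same output law. Near the M/M/1 queue, no estimator based on one average has a polynomial rate.

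## 1 INTRODUCTION

A simulation model can be trusted in new scenarios only if its inputs resemble those of the real system. When the inputs are not recorded, they are chosen so that simulated outputs match observed ones. A common test case for this practice is a single-server queue whose output is an average of waiting times (Goeva et al., 2019; Bai and Lam, 2020; Su and Klabjan, 2025).

Su and Klabjan (2025) calibrate such queues by minimizing a kernel score, and they construct confidence sets for the best parameter of an inexact model. That parameter is defined by its fit to the output, and it is assumed to be unique and nondegenerate. This leaves a prior question open: does a good fit to the output imply a good fit to the input? We show that the answer depends on whether one average or two are recorded.

**Notation and Setting.** Consider a first-in-first-out queue with independent i.i.d. sequences of service times $S_i$ and interarrival times $T_i$. The *net input* $U_i=S_i-T_i$ has law $\mu$. Starting from an empty system, the waiting times and their sums are (Lindley, 1952)
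$$W_0=0,\qquad W_i=(W_{i-1}+U_i)^+,\qquad Y_k=W_1+\dots+W_k .$$
Observing the average over a window of length $k$ is the same as observing $Y_k$. No waiting-time data can reveal more than $\mu$. Stability is not assumed unless stated.

**Contribution and Outline.** We prove three main results.

1. For any $k\ne l$, the two marginal laws of $Y_k$ and $Y_l$ determine a regular $\mu$ among all probability laws, with a two-sided Lipschitz bound (Theorem 2.2).
2. For every $k$, the law of $Y_k$ alone fails to determine some regular $\mu$ (Theorem 2.4).
3. On one class of smooth queues, two averages give the rate $m^{-1/2}$, while one average cannot beat $e^{-C\sqrt{\log m}}$ (Theorems 2.5 and 2.7).

Section 1.1 reviews related work and Section 2 states the results. Section 3 treats standard models and burn-in, and Section 4 concludes. The proofs are in the Supplementary Material.

### 1.1 Literature Review

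In simulation calibration, identifiability is usually assumed or avoided. Su and Klabjan (2025) assume it. Goeva et al. (2019) bound quantities of interest over all inputs compatible with the data, and Bai and Lam (2020) retain all parameters that pass a Kolmogorov–Smirnov test. Our confidence set follows their idea. The new point is that it shrinks, at a known rate.

Inference for queues is surveyed by Asanjarani et al. (2021). The closest results use unaggregated data: the queueing process (Ross, 1970), successive waiting times (Basawa et al., 1996), or sampled M/G/1 workloads (Hansen and Pitts, 2006; Jacobovic and Kobzantsev, 2026).

In probability theory, Kwaśnicki (2020) proved a conjecture of Chaumont and Doney (2020). In queueing terms, the laws of all of $W_1,W_2,\dots$ determine $\mu$ whenever $\mu(0,\infty)>0$. His theorem needs no regularity but uses infinitely many laws. Ours needs regularity, uses two laws, and is quantitative.

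We borrow several standard devices. Exponentially weighted norms and an atom at zero are used in decompounding (Buchmann and Grübel, 2003). The exact counterexample uses the surjective-derivative argument of Graves (1950). Proving instability by counting dimensions is in the spirit of Mandache (2001).

## 2 METHODOLOGY

### 2.1 Setting and Formal Model

**Output Distance.** Fix a range $L>0$ and window lengths $1\le k<l$. Let $F^k_\nu$ be the distribution function of $Y_k$ when the net input has law $\nu$. Put
$$\mathcal E(\nu,\mu)^2=\int_0^L(F^k_\nu-F^k_\mu)^2\,dy+\int_0^L(F^l_\nu-F^l_\mu)^2\,dy .$$
Each integral is the divergence of the kernel score with the Riesz kernel $-|x-y|/2$, applied to outputs capped at $L$ (Gneiting and Raftery, 2007).

**Input Distance.** Put
$$D(t)=\nu(t,\infty)-\mu(t,\infty),\qquad J(v)=\int_{-v}^0D(t)\,dt,$$
$$d_L(\nu,\mu)^2=\int_0^L\big(D(t)^2+J(t)^2\big)\,dt .$$
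Thus $d_L$ compares distribution functions on the positive side and their integrals on the negative side. It vanishes exactly when the distribution functions agree on $[-L,L)$.

**Assumption 2.1.** There are $\kappa>0$ and a nondecreasing function $\omega$ with $\omega(0+)=0$ such that:

1. $p:=\mu(-\infty,0]\ge\kappa$, and $\mu[-\eta,0]\le\omega(\eta)$ for $0<\eta\le L$.
2. On $[0,L]$, $\mu$ has an absolutely continuous density $h$ with $\kappa\le h\le1/\kappa$.
3. $\int_I|h'|\le\omega(|I|)$ for every interval $I\subset[0,L]$.

We call $\mu$ *regular* if, for every $L$, this holds with some $\kappa$ and $\omega$. Equivalently, $p>0$, there is no atom at zero, and the density on $[0,\infty)$ is positive and locally absolutely continuous.

### 2.2 New Results on Identifiability

**Theorem 2.2 (Two Averages).** Let $\mu$ satisfy Assumption 2.1. There is $C=C(k,l,L,\kappa,\omega)$ such that every probability law $\nu$ on $\mathbb R$ satisfies
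$$C^{-1}\mathcal E(\nu,\mu)\le d_L(\nu,\mu)\le C\,\mathcal E(\nu,\mu).$$

See Section A.2 for the proof. The competitor $\nu$ may be discrete, heavy-tailed, or far from $\mu$.

The proof isolates the paths on which one customer accounts for almost all the waiting. If that customer is last in the window, the path involves one large upward step. In each of the other $k-1$ positions, a large downward step must follow. Changing $k$ changes the proportion of the two kinds of path, so two windows separate the two sides of $\mu$.

**Corollary 2.3 (Input Laws).** Suppose two queues have the same law of $Y_k$ and the same law of $Y_l$, and one has a regular net input. Then their net inputs have the same law. Moreover:

1. If their interarrival laws agree, so do their service laws, and conversely.
2. If all four input laws are infinitely divisible, the queues agree up to adding one constant to all service and interarrival times.

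The second case covers gamma, lognormal, Pareto and hyperexponential inputs, without knowledge of the family. The next two theorems show that the second window is needed.

**Theorem 2.4 (One Average Does Not Identify).** For every $k\ge1$ there are two stable queues with the same constant interarrival time, different service laws, and the same law of $Y_k$. The first has a regular net input.

See Section A.3 for the proof. By Corollary 2.3, these two queues differ in output law at every window length other than $k$.

The difficulty also occurs near the most familiar model. Fix rates $\lambda,\varrho>0$, an integer $r\ge2$, and $\epsilon_0\in(0,1/2)$. Let $\mathcal Q$ be the class of queues with two properties:

- The interarrival and service densities are within a factor $1\pm\epsilon_0$ of the $\mathrm{Exp}(\lambda)$ and $\mathrm{Exp}(\varrho)$ densities.
- On each open half-line, the net-input density is within $\epsilon_0$ in $C^r$ norm of that of this M/M/1 queue.

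**Theorem 2.5 (One Average Gives No Polynomial Rate).** Fix $k\ge1$, $L>0$ and a burn-in $b\ge0$. There is $C$ such that, for all large $m$, every estimator $\widehat\mu$ based on $m$ independent copies of $W_{b+1}+\dots+W_{b+k}$ satisfies
$$\sup_{\mathcal Q}\ \mathbb P\Big(d_L(\widehat\mu,\mu)\ge e^{-C\sqrt{\log m}}\Big)\ge\frac14 .$$

See Section A.4 for the proof. There is one important case in which a single average does identify the input.

**Proposition 2.6 (Poisson Arrivals).** If arrivals are Poisson with known rate, then for every $k\ge1$ the law of $Y_k$ determines the service law. No regularity is required.

### 2.3 New Guarantees for Kernel Score Minimization

Suppose we have $m$ independent observations of $Y_k$ and $m$ of $Y_l$. The two samples may come from the same runs. Define $\widehat{\mathcal E}(\nu)$ by replacing $F_\mu^k,F_\mu^l$ in $\mathcal E(\nu,\mu)$ with the empirical distribution functions. The sum of the two empirical kernel scores is $\widehat{\mathcal E}(\nu)^2$ plus a term free of $\nu$.

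Let $\{\mu_\theta:\theta\in\Theta\}$ be the net-input laws of any model, exact or inexact and of any dimension. Let $\widehat\theta$ minimize $\widehat{\mathcal E}(\mu_\theta)^2$ to within $1/m$.

**Theorem 2.7 (Estimation and Confidence Set).** Let Assumption 2.1 hold, let $C$ be as in Theorem 2.2, and put $r_m=\sqrt{L\log(4/\alpha)/m}$. With probability at least $1-\alpha$, both of the following hold.

1. $d_L(\mu_{\widehat\theta},\mu)\le C^2\inf_\theta d_L(\mu_\theta,\mu)+C(2r_m+m^{-1/2})$.
2. The set $\{\nu:\widehat{\mathcal E}(\nu)\le r_m\}$ contains $\mu$ and lies within $d_L$-distance $2Cr_m$ of it.

See Section A.5 for the proof. Part 1 gives the calibrated parameter of an inexact model a meaning at the input level. Up to a constant factor and sampling error, it is the model's best approximation to the true net input. If the model consists of all queues, the infimum is zero.

All members of $\mathcal Q$ satisfy Assumption 2.1 with common $\kappa$ and $\omega$. The rate $m^{-1/2}$ is therefore uniform on the class in Theorem 2.5.

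## 3 APPLICATION TO G/G/1 MODELS

**Regular Inputs.** The net input is regular in each of these cases.

- Service is $\mathrm{Exp}(\varrho)$ and $T$ is any nonzero interarrival time. Then $h(x)=\varrho\,\mathbb E[e^{-\varrho T}]e^{-\varrho x}$.
- Arrivals are Poisson and service has a density $g$ with unbounded support. Then $h(x)=\lambda\int_x^\infty e^{-\lambda(s-x)}g(s)\,ds$.
- Both inputs are gamma, with shapes $a+a'>1$. Then $|h'(x)|\le C+C\int_0^1(x+t)^{a-2}t^{a'-1}dt$ near zero, which is integrable.

These cases include all targets in Table 1 of Su and Klabjan (2025), except the service shapes $0.4$ and $0.2$ in their Experiment 4. Theorems 2.4 and 2.5 are nonparametric and do not contradict their parametric results.

**Burn-in and Dependent Data.** Let $B_1,B_2,B_3$ be the total waits of three consecutive batches of $k$ customers, after any burn-in or in steady state. Given $B_1=0$, the pair $(B_2,B_2+B_3)$ has the law of $(Y_k,Y_{2k})$. Hence the joint law of three consecutive batch means determines a regular $\mu$.

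Along one trajectory of a stable queue, wait for a zero batch, record the next two batches, and repeat. The recorded pairs are i.i.d. by the strong Markov property, so Theorem 2.7 applies to them.

## 4 CONCLUSION

A queueing model can reproduce the law of an average waiting time exactly and still have the wrong inputs. For a regular target, a second average rules this out and makes output error equivalent to net-input error.

The results have three limitations. The constant in Theorem 2.2 comes from a compactness argument and may be very large for long windows. The exact counterexample is in light traffic, and near M/M/1 we prove only instability. Finally, Theorem 2.7 concerns near-minimizers of the score and does not show that stochastic gradient descent finds them.

## A SUPPLEMENTARY MATERIAL

### A.1 A Weighted Bound

For $s\ge0$ write $\|\varphi\|_s^2=\int_0^Le^{-2sy}\varphi(y)^2dy$. Fix $\eta\in(0,L/2]$.

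**Lemma A.1.** Let $Q$ be a finite measure of mass $|Q|$, and let
$$K\varphi(y)=\int a(\xi,y)\,\varphi(t(\xi,y))\,Q(d\xi),\qquad |a|\le1 .$$
Suppose that on $\{a\ne0\}$ we have $0\le t\le y$ and $|t(\xi,y)-t(\xi,y')|\ge|y-y'|/k$. Call $(\xi,y)$ *near* if $a\ne0$ and $y-t<\eta$. Then
$$\|K\varphi\|_s^2\le k|Q|\Big(\sup_yQ(\text{near})+|Q|e^{-2s\eta}\Big)\|\varphi\|_s^2 .$$

*Proof.* By Cauchy–Schwarz,
$$e^{-2sy}K\varphi(y)^2\le\int_{a\neq0}e^{-2s(y-t)}dQ\ \int_{a\ne0}e^{-2st}\varphi(t)^2dQ .$$
The first factor is at most the bracket in the statement. Integrate the second over $y$ and change variables from $y$ to $t$. ∎

### A.2 Proof of Theorem 2.2

Write $\Delta_k=F^k_\mu-F^k_\nu$. Steps 1–3 apply to each window length. Constants depend only on $k,l,L,\kappa,\omega$.

**Step 1: a threshold formula.** We replace $\mu$ by $\nu$ one coordinate at a time. For $1\le i\le k$, draw $U_1,\dots,U_{i-1}$ from $\mu$ and $U_{i+1},\dots,U_k$ from $\nu$, independently.

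Put $A=W_1+\dots+W_{i-1}$. Let $\Phi(z)$ be the value of $W_i+\dots+W_k$ when $W_i=z\ge0$. The function $\Phi$ is convex and piecewise linear, with slopes in $\{1,\dots,k\}$. On the event $E=\{A+\Phi(0)\le y\}$, define
$$z=\Phi^{-1}(y-A),\qquad \tau=z-W_{i-1}.$$
On $E$ we have $Y_k>y$ exactly when $U_i>\tau$. Off $E$ we have $Y_k>y$ for every $U_i$. Telescoping gives
$$\Delta_k(y)=\sum_{i=1}^k\mathbb E\,[D(\tau);E]. \tag{1}$$

Setting $U_i=\tau$ produces a *critical path* of waits $w_1,\dots,w_k\ge0$. It satisfies
$$\textstyle\sum_jw_j=y,\qquad \tau=w_i-w_{i-1},\qquad U_j\le w_j\ \text{ for all }j. \tag{2}$$
In particular $|\tau|\le y$. As a function of $y$, $\tau$ has slopes in $[1/k,1]$.

Split (1) as $\Delta_k^++\Delta_k^-$ according to the sign of $\tau$. The case $\tau=0$ is null for almost every $y$. Put
$$q=\mu(-\infty,-\eta),\qquad q'=\nu(-\infty,-\eta),$$
$$\beta=\mu[-\eta,\eta]+\nu[-\eta,\eta]+|\nu(-\infty,0]-p|+e^{-2s\eta}.$$
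Both $q$ and $q'$ are within $\beta$ of $p$.

**Step 2: positive thresholds.** We use Lemma A.1 with $t=\tau$. If $\tau>y-\eta$, then (2) shows that all waits other than $w_i$ are below $\eta$. So either some $U_j$ with $j\ne i$ lies in $[-\eta,\eta]$, which has probability at most $k\beta$, or all of them are below $-\eta$.

In the second case only $w_i$ and $w_{i+1}$ can be positive. If $i=k$, then $\tau=y$. If $i<k$, then $y=\tau+(\tau+U_{i+1})^+$, so
$$\tau=t(y,U_{i+1}),\qquad t(y,u):=\min\{y,(y-u)/2\}.$$
Conversely, if all these $U_j$ are below $-\eta$ and $t(y,U_{i+1})>y-\eta$, then $\tau$ has this value. Define
$$\mathcal TD(y)=\int_{u<-\eta}D(t(y,u))\,1\{t(y,u)>y-\eta\}\,\nu(du).$$
This operator does not depend on $i$ or $k$, and its norm is at most $2$ by Lemma A.1.

The second case thus contributes $q^{k-1}D$ for $i=k$, and $q^{i-1}q'^{\,k-i-1}\mathcal TD$ for $i<k$. Applying Lemma A.1 to everything else gives
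$$\big\|\Delta_k^+-p^{k-1}D-(k-1)p^{k-2}\mathcal TD\big\|_s\le C\sqrt\beta\,\|D\|_s . \tag{3}$$
This step did not use Assumption 2.1.

**Step 3: negative thresholds.** If $\tau<0$, then $W_{i-1}>0$. Decompose according to the number $j\in\{1,\dots,i-1\}$ for which $W_{i-j-1}=0$ and $W_{i-j},\dots,W_{i-1}>0$.

Condition on all the drawn variables except $x=U_{i-j}$. Given $W_{i-j-1}=0$, the $j$ waits are positive exactly when $x>x_0$, for some $x_0\ge0$ free of $y$. On that range,
$$A=A'+jx,\qquad W_{i-1}=W'+x,$$
with $A'$ and $W'$ free of $x$ and $y$. The event $E$ becomes $x\le x_1:=(y-A'-\Phi(0))/j$. On it $x\le y\le L$, so $x$ has density $h$.

Extend $J$ by zero to negative arguments, and put $\gamma(z)=\Phi'(z)/(\Phi'(z)+j)$. Since $d\tau/dx=-1/\gamma(z)$, we have for $x_1>x_0$
$$\int_{x_0}^{x_1}D(\tau)1\{\tau<0\}h(x)\,dx=\int_{x_0}^{x_1}\gamma(z)h(x)\,\frac{d}{dx}J(-\tau)\,dx .$$
Set $\gamma=0$ for $z<0$. Then $\gamma$ is a nondecreasing step function bounded by $1$, with at most $k$ jumps, at $0=z_0<z_1<\cdots$. With $t=-\tau$, integration by parts yields three kinds of term:

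- **(a)** For each $z_n$, the term $h(x)J(t)$ times the jump of $\gamma$ at $z_n$, evaluated at the $x\in(x_0,x_1]$ where $z=z_n$, if there is one. Here $t$ has slope $1/j$ in $y$.
- **(b)** The term $-\gamma h(x_0)J(t)$ at $x=x_0$. Here $t$ has slopes in $[-1,-1/k]$.
- **(c)** The term $-\int\gamma h'(x)J(t)\,dx$. For fixed $x$, the slopes of $t$ are as in (b).

Only $t>0$ contributes. After taking expectations, each term is a bounded multiple of an operator from Lemma A.1 applied to $J$. In (a) and (b), $Q$ is the law of the conditioned variables. In (c), it is the product of that law with $|h'(x)|dx$.

Each term comes with a critical path satisfying (2). If the term is near, then $w_{i-1}\in(y-\eta,y]$ and all other waits are below $\eta$. We consider the cases.

- If $j\ge2$, the conditioned variable $U_{i-1}=w_{i-1}-w_{i-2}$ lies in $(y-2\eta,y]$. This has probability at most $\omega(2\eta)+2\eta/\kappa$.
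- If $j=1$, then $x_0=W'=0$, so (b) vanishes. In (c), nearness forces $x\in(y-\eta,y]$, a set of $|h'|dx$-measure at most $\omega(\eta)$.
- Let $j=1$ in (a). Outside an event of probability at most $k\beta$, nearness forces all conditioned variables below $-\eta$. Then $A'=0$ and $\Phi(z)=z$ on $[0,\eta]$. Since $z_n=w_i<\eta$, we must have $n=0$, and so $x=t=y$.

Conversely, whenever $j=1$ and all conditioned variables are below $-\eta$, the term (a) with $n=0$ equals $h(y)J(y)/2$. This event has probability $q^{i-2}q'^{\,k-i}$. Sum over $i=2,\dots,k$ and apply Lemma A.1 to the remaining terms:
$$\big\|\Delta_k^--\tfrac12(k-1)p^{k-2}hJ\big\|_s\le C\sqrt{\beta+\eta+\omega(2\eta)}\;\|J\|_s . \tag{4}$$

Taking $s=0$ in (3) and (4) proves $\mathcal E\le Cd_L$.

**Step 4: a competitor cannot have an atom at zero.** Suppose $p>0$, $\mu\{0\}=0$, and $\mu(0,y]=h_0y+o(y)$ as $y\downarrow0$, with $h_0>0$. We claim that $\mathcal E(\nu,\mu)=0$ implies
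$$\nu(-\infty,0]=p,\qquad \nu\{0\}=0. \tag{5}$$

By right-continuity, the output distribution functions agree on $[0,L)$. The first identity follows from $\mathbb P_\nu(Y_k=0)=\nu(-\infty,0]^k$. Also,
$$p^{k-1}\nu(0,y]\le\mathbb P(0<Y_k\le y)\le k\mu(0,y]=O(y).$$
On $\{Y_n\le y\}$ every positive increment is at most $y$. Paths with two positive increments therefore contribute $O(y^2)$. Under either law, for $n\in\{k,l\}$,
$$\mathbb P(0<Y_n\le y)=p^{n-1}\sum_{j=1}^nb_j+O(y^2),$$
where $b_j=\mathbb P(U_1>0,\,Y_j\le y\mid U_2,\dots,U_j\le0)$. Note that $b_1\ge b_2\ge\cdots$.

Under $\mu$, each $b_j$ lies between $\mu(0,y]\,\mu(-\infty,-y]/p$ and $\mu(0,y]$, so it is $h_0y+o(y)$. Hence, under $\nu$, the average of the first $k$ terms and the average of the first $l$ terms are both $h_0y+o(y)$. Their difference is
$$\frac1{kl}\sum_{i\le k<j\le l}(b_i-b_j)\ge\frac{b_1-b_l}{kl}.$$
Thus $\nu(0,y]=b_1=h_0y+o(y)$ and $b_1-b_2=o(y)$. But $b_1-b_2\ge\nu(y/2,y]\,\nu\{0\}/p$. This proves (5).

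**Step 5: conclusion.** Put $X=\mathcal TD+hJ/2$. Up to the errors in (3) and (4),
$$p^{2-k}\Delta_k=pD+(k-1)X,\qquad p^{2-l}\Delta_l=pD+(l-1)X .$$
Since $k\ne l$, we can solve for $D$ and $X$, and then for $J=2(X-\mathcal TD)/h$. This gives
$$\|D\|_s+\|J\|_s\le C(\|\Delta_k\|_s+\|\Delta_l\|_s)+C\sqrt{\beta+\eta+\omega(2\eta)}\,(\|D\|_s+\|J\|_s), \tag{6}$$
with $C$ independent of $s$, $\eta$ and $\nu$.

Suppose the theorem fails. Then there are laws $\mu_n$ satisfying Assumption 2.1 and laws $\nu_n$ with $d_L(\nu_n,\mu_n)>n\,\mathcal E(\nu_n,\mu_n)$. Since $d_L$ is bounded, $\mathcal E(\nu_n,\mu_n)\to0$.

Clipping the increments to $[-2L,2L]$ changes neither $d_L$ nor the capped outputs. We may therefore assume $\mu_n\to\mu$ and $\nu_n\to\nu$ weakly. By Arzelà–Ascoli we may also assume that the densities $h_n$ converge uniformly. Then $\mu$ satisfies the hypotheses of Step 4, and $p_n\to p$. The outputs are continuous in the increments, so $\mathcal E(\nu,\mu)=0$.

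By (5), we can choose $\eta$ small and then $s$ large so that the last coefficient in (6) is at most $1/2$ for all large $n$. Hence $d_L(\nu_n,\mu_n)\le C'e^{sL}\mathcal E(\nu_n,\mu_n)$, a contradiction. ∎

### A.3 Proof of Theorem 2.4

For $k=1$ the output is $U_1^+$, and it suffices to alter the negative part of a regular law that is bounded below and has negative mean. Let $k\ge2$ and $\Lambda=k^2+1$. We use unnormalized measures and normalize at the end.

**Step 1: the output map.** For $\alpha\ge1$ to be chosen, let $\mathcal B$ be the Banach space of right-continuous functions vanishing on $(-\infty,0)$, with norm
$$\|g\|=\int_{[0,\infty)}(1+x)^\alpha\big(|g|\,dx+|dg|\big).$$
Let $\mathcal X$ consist of the measures $g(x)dx+n$, where $g\in\mathcal B$ and $n$ is a finite signed measure on $[-\Lambda-1,0)$. Its norm is $\|g\|$ plus the total variation of $n$. Let $\mathcal B_0$ and $\mathcal X_0$ be the subspaces in which $g$ and $n$ each have mass zero.

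For $\mu\in\mathcal X$, let $\Psi(\mu)$ be the density on $(0,\infty)$ of the image of $\mu^{\otimes k}$ under $Y_k$. Then $\Psi:\mathcal X\to\mathcal B$ is a bounded polynomial map.

To see this, expand the product. Every contributing term has a coordinate $x>0$ drawn from $g$. With the other coordinates fixed, $x\mapsto Y_k$ is convex and piecewise linear, with slopes in $\{1,\dots,k\}$ and initial value at most $k\sum U_j^+$. The image of $g$ therefore has norm at most $C\|g\|\prod(1+U_j^+)^\alpha$. This bound is integrable in the other coordinates.

Perturbations in $\mathcal X_0$ preserve the total output mass and the output atom at zero. They therefore change $\Psi$ by an element of $\mathcal B_0$.

**Step 2: the derivative.** For $a\ge1$ and $\vartheta>0$, put $\mu_\vartheta=\delta_{-1}+\vartheta e^{-ax}1_{x>0}\,dx$. The map $\Psi$ vanishes on measures carried by the negative axis. Hence, as operators on $\mathcal X_0$,
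$$\Psi'(\mu_\vartheta)(g+n/\vartheta)=\mathsf Ag+\mathsf Bn+O(\vartheta). \tag{7}$$
Here
$$\mathsf Ag=\sum_{j=1}^k(\phi_j)_*g,\qquad \phi_j(x)=\sum_{i=0}^{j-1}(x-i)^+,$$
and the star denotes the image measure. The term $\mathsf Bn$ is the sum over $i\ne j$ of the output densities when $U_i=x$ has density $e^{-ax}$, $U_j=-v$ is drawn from $n$, and all other increments are $-1$.

Since $n$ has mass zero, the terms with $j<i$ vanish. From each other term we may subtract its version with $U_j=-\infty$. The difference involves only $x>v+j-i-1$. For $v<x\le v+1$ it is nonzero only if $j=i+1$, and then the two outputs are $2x-v$ and $x$. Therefore
$$\|\mathsf Bn-(k-1)\mathsf B_*n\|\le Ce^{-a}\int e^{au}\,|n|(du), \tag{8}$$
with $C$ independent of $a$. Here $\mathsf B_*n$ integrates, over $-v\sim n$, the image of $e^{-ax}1_{x>v}$ under $2x-v$ minus its image under $x$. With $M(v)=n[-v,0)$, direct integration gives
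$$\int_y^\infty\mathsf B_*n=\frac12\int_0^yM(v)e^{-a(y+v)/2}\,dv. \tag{9}$$

**Step 3: a right inverse.** Split $f\in\mathcal B_0$ as $f_\infty+f_0+f_1$, where
$$f_\infty=f1_{[\Lambda,\infty)}-\Big(\int_\Lambda^\infty f\Big)1_{[\Lambda-1,\Lambda)},\qquad f_0=f(0)\big(1_{[0,1/2)}-1_{[1/2,1)}\big).$$
All three parts have mass zero, and $\|f_\infty\|\le5\|f\|$. We treat them in turn.

For $f_\infty$, take $g=(\phi_k^{-1})_*f_\infty$. It is supported in $x\ge k$, where every $\phi_j$ is affine. On this range $(1+\phi_j)/(1+\phi_k)\le c<1$ for $j<k$, with $c$ depending only on $k$. So $\|\mathsf Ag-f_\infty\|\le5k^2c^\alpha\|f\|$. Fix $\alpha$ so that this is at most $\|f\|/4$.

For $f_0$, we have $\mathsf A(f_0/k)=f_0$ exactly.

The part $f_1$ is supported in $[0,\Lambda]$, and $f_1(0)=0$. Put $R(v)=\int_v^\infty f_1$, and define $n$ by
$$(k-1)M(v)=e^{av}\big(aR(v)-2f_1(v)\big).$$
Then $n$ has mass zero and is carried by $[-\Lambda,0)$. By (9), $(k-1)\mathsf B_*n=f_1$. Also $\int e^{au}|n|(du)\le Ca^2\|f\|$. By (8), we can fix $a$ so large that $\|\mathsf Bn-f_1\|\le\|f\|/4$.

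We have built a bounded linear right inverse of $(g,n)\mapsto\mathsf Ag+\mathsf Bn$, up to an error of norm $1/2$. Fix $\vartheta$ small. By (7) and a Neumann series, $\Psi'(\mu_\vartheta)$ has an exact bounded right inverse $\mathsf Q:\mathcal B_0\to\mathcal X_0$. No measure in its range charges $(-\infty,-\Lambda)$.

**Step 4: two nonnegative solutions.** Fix a compactly supported Lipschitz function $\chi\ge1_{[0,1]}$. For $\zeta=g+n\in\mathcal X_0$, define $\bar\zeta=\bar g+|n|$, where
$$\bar g(x)=\int\chi(y-x)\big(|g(y)|\,dy+|dg|(y)\big),\qquad x\ge0 .$$
The function $\bar g$ is Lipschitz on $[0,\infty)$ and dominates $|g|$. The map $\zeta\mapsto\bar\zeta$ is Lipschitz into $\mathcal X$. Write
$$\Psi(\mu_\vartheta+\bar\zeta+\zeta)-\Psi(\mu_\vartheta+\bar\zeta)=\Psi'(\mu_\vartheta)\zeta+N(\zeta). \tag{10}$$
Then
$$N(\zeta)=\int_0^1\big[\Psi'(\mu_\vartheta+\bar\zeta+s\zeta)-\Psi'(\mu_\vartheta)\big]\zeta\,ds .$$
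So $N(0)=0$, and $N$ has Lipschitz constant $O(\rho)$ on the ball of radius $\rho$.

Put $n_0=\delta_{-\Lambda-1}-\delta_{-\Lambda-1/2}$, and seek $\zeta=tn_0+\mathsf Qf$. The expression (10) vanishes when
$$f=-t\Psi'(\mu_\vartheta)n_0-N(tn_0+\mathsf Qf).$$
For small $t>0$, the right side is a contraction of a ball of radius $O(t)$ in $\mathcal B_0$. Its fixed point gives a solution $\zeta$. This solution is nonzero because it charges $-\Lambda-1$.

The measures $\mu_\vartheta+\bar\zeta$ and $\mu_\vartheta+\bar\zeta+\zeta$ are distinct and nonnegative, with equal masses and equal output measures. Normalize them. The first is regular, and both have negative mean for small $\vartheta$ and $t$. Taking $T=\Lambda+1$ and $S=U+\Lambda+1$ realizes both as queues. ∎

### A.4 Proof of Theorem 2.5

Let $u_0$ be the M/M/1 net-input density. It is continuous, and exponential on each half-line. A *perturbation* is a continuous, compactly supported function $\zeta$ that is $C^r$ on each closed half-line.

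Let $Y=W_{b+1}+\dots+W_{b+k}$. Write $f_\zeta$ for its density on $(0,\infty)$ under the unnormalized input density $u=u_0+\zeta$. We first show that the tail of $f_\zeta$ has only finitely many degrees of freedom.

**Lemma A.2.** There are $K\ge2$ and a finite-dimensional space $V$ of exponential polynomials with the following property. If $\zeta$ is supported in $[-\ell,\ell]$, then $f_\zeta$ agrees on $(K\ell,\infty)$ with some $v_\zeta\in V$.

*Proof.* Expand $(u_0+\zeta)^{\otimes(b+k)}$ and fix the coordinates drawn from $\zeta$. The hyperplanes $U_i+\dots+U_j=0$, for $i\le j$, cut the space of remaining coordinates into polyhedra. On each polyhedron $Y$ is affine, and the density is the exponential of an affine function.

Each polyhedron lies in an orthant. So each face $P$ has a vertex and carries a finite measure $m_P$, the density times surface measure. The vertices solve linear systems with finitely many possible matrices and with right sides $O(\ell)$. Hence $Y\le K\ell$ at every vertex, for a fixed $K$.

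If $Y$ is constant on $P$, then $Y_*m_P$ vanishes on $(K\ell,\infty)$. Otherwise choose a vector $e$ parallel to $P$ with $\partial_eY=1$. It can be taken from a fixed finite set. By the divergence theorem, $(\partial_y+c)Y_*m_P$ is a linear combination of the measures $Y_*m_{P'}$ over the facets $P'$ of $P$. Here $-c$ is the derivative of the log-density along $e$, so $c$ lies in a fixed finite set $\mathcal C$.

By induction on dimension, $\prod_{c\in\mathcal C}(\partial_y+c)^{b+k}$ annihilates every $Y_*m_P$ on $(K\ell,\infty)$. Integrate over the fixed coordinates, and let $V$ be the kernel of this operator. ∎

For small $\varepsilon>0$, use the norm
$$\|g\|=\max_{0\le j\le r}\varepsilon^j\sup_{x\ne0}|g^{(j)}(x)|.$$
Constants below do not depend on $\varepsilon$ or $\ell$. Fix a smooth $\chi$ with $\chi(0)=1$ that vanishes on $[1,\infty)$. Define the residual
$$R(\zeta)(y)=f_\zeta(y)-v_\zeta(y)-\big(f_\zeta(0+)-v_\zeta(0)\big)\chi(y/\varepsilon),\qquad y>0,$$
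and set it to zero for $y\le0$. Lemma A.2 gives $R(0)=0$.

**Lemma A.3.** There is $c_0>0$ with the following property. Let $\varepsilon\le\ell\le1$, and let $\zeta,g$ be perturbations of norm at most $1$ supported in $[-\ell,\ell]$. Then $R(\zeta)$ is a perturbation supported in $[0,K\ell]$, and
$$\|R(\zeta+g)-R(\zeta)\|\le C\|g\|.$$
If $g$ vanishes on $(-\infty,0]$, then
$$\|R(\zeta+g)-R(\zeta)-c_0g\|\le C\ell\|g\|.$$

*Proof.* Let $\pi_i$ and $\rho_i$ be the atom at zero and the density of $W_i$. Then $\rho_{i+1}=\pi_iu+\rho_i*u$ on $(0,\infty)$.

By multilinearity, adding $g$ to $u$ changes the measures of $W_i$ and $Y$ by $O(\ell\|g\|)$ in total variation. Differentiating a convolution, and keeping the terms due to jumps at zero, gives
$$\|\varphi*\psi\|\le\big(\|\varphi\|_{L^1}+2r\varepsilon\|\varphi\|\big)\|\psi\|.$$
By induction, $\|\rho_i\|=O(1)$, and $\rho_{i+1}$ changes on $(0,\infty)$ by $\pi_ig+O(\ell\|g\|)$ in norm.

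Put $F(x)=\int_{-\infty}^xu$. Summing over the set $\sigma$ of customers in the window who wait,
$$f_\zeta(y)=\sum_{\emptyset\ne\sigma\subset\{1,\dots,k\}}y^{|\sigma|-1}\int q_1\cdots q_k\,dt. \tag{11}$$
The integral is over the simplex $\sum t_i=1$, with $t_i>0$ on $\sigma$ and $t_i=0$ elsewhere. The factors are
$$q_1=\begin{cases}\rho_{b+1}(yt_1),&1\in\sigma,\\ \pi_{b+1},&1\notin\sigma,\end{cases}\qquad q_i=\begin{cases}u(y(t_i-t_{i-1})),&i\in\sigma,\\ F(-yt_{i-1}),&i\notin\sigma,\end{cases}\quad(i\ge2).$$
No argument changes sign as $y$ varies. So $f_\zeta$ is $C^r$ on $[0,\infty)$, and on $(0,K\ell]$ it changes by $O(\|g\|)$ in norm.

Now let $g$ vanish on $(-\infty,0]$, and take norms on $(0,K\ell]$. The terms of (11) with $|\sigma|\ge2$ have a factor $y$, so they change by $O(\ell\|g\|)$. In the terms with $|\sigma|=1$, each factor $\pi_i$, $F(0)$ or $F(-y)$ is within $O(\ell)$ of its value at $\zeta=0$, $y=0$. These terms therefore change by $c_0g+O(\ell\|g\|)$, where
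$$c_0=\pi_bp^{k-1}+(k-1)\pi_{b+1}p^{k-2}$$
is evaluated at $u_0$.

Finally, $v_{\zeta+g}-v_\zeta$ is $O(\ell\|g\|)$ in $L^1(K,K+1)$, and hence in every fixed norm on $V$. Both bounds now follow from the definition of $R$, using $g(0)=0$ for the second. ∎

**Cancelling the residual.** Fix a subspace of $C_c^\infty(-1,0)$ of dimension $\dim V+3$, with a fixed norm. For $\psi$ in its unit sphere, define
$$\zeta_0(x)=\varepsilon^{r+1}\psi(x/\varepsilon),\qquad \zeta_{n+1}=\zeta_n-R(\zeta_n)/c_0 .$$
Stop at $N=\lfloor\log(1/\varepsilon)/(2\log K)\rfloor$.

The support of $\zeta_n$ lies in $[-\varepsilon,K^n\varepsilon]\subset[-\sqrt\varepsilon,\sqrt\varepsilon]$. By Lemma A.3, $\|R(\zeta_0)\|\le C\varepsilon^{r+1}$, and each step multiplies the norm of the residual by at most $C\sqrt\varepsilon$. Hence, for small $\varepsilon$,
$$\|\zeta_N\|\le C\varepsilon^{r+1},\qquad \|R(\zeta_N)\|\le e^{-c\log^2(1/\varepsilon)} . \tag{12}$$

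The map
$$\psi\mapsto\Big(v_{\zeta_N},\,f_{\zeta_N}(0+),\,\int\zeta_N\Big)\in V\times\mathbb R^2$$
is continuous by the estimates above. By the Borsuk–Ulam theorem, it takes the same value at some $\psi$ and $-\psi$. Normalize the two resulting densities $u_0+\zeta_N$ by their common mass, and call the laws $\mu_+$ and $\mu_-$.

Their output densities differ only through the residuals. By (12), the output laws are within $Ce^{-c\log^2(1/\varepsilon)}$ in total variation.

On the negative axis, their input densities differ by $(2+o(1))\varepsilon^{r+1}\psi(x/\varepsilon)$. Integrating twice and taking the $L^2(0,\varepsilon)$ norm gives
$$d_L(\mu_+,\mu_-)\ge c\,\varepsilon^{r+7/2},$$
where $c$ is uniform over the finite-dimensional sphere.

**Both laws come from queues in $\mathcal Q$.** Write $u_0=e_\varrho*\check e_\lambda$, where $e_\varrho$ is the service density and $\check e_\lambda$ is the reflected interarrival density. The operator $\mathcal L=(1+\partial/\varrho)(1-\partial/\lambda)$ satisfies $\mathcal Lu_0=\delta_0$.

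By (12), $\zeta_N$ is $O(\varepsilon)$ in the ordinary $C^r$ norm on each half-line. It is continuous, so $\mathcal L\zeta_N$ is a measure on $[-1,1]$ of total variation $O(\varepsilon)$.

Work in the convolution algebra of measures with weight $e^{\max(\lambda,\varrho)|x|}$. Write $\log(\delta_0+\mathcal L\zeta_N)=a_++a_-$, with $a_+$ carried by $[0,\infty)$ and $a_-$ by $(-\infty,0)$. Both have norm $O(\varepsilon)$, and
$$u_0+\zeta_N=(e_\varrho*\exp a_+)*(\check e_\lambda*\exp a_-).$$
The first factor equals
$$e_\varrho(x)\int_{[0,x]}e^{\varrho t}(\exp a_+)(dt)=e_\varrho(x)(1+O(\varepsilon)),$$
and similarly for the second. After normalization these are the densities of $S$ and $-T$. Thus both queues belong to $\mathcal Q$ for small $\varepsilon$.

**Conclusion.** Choose $\log(1/\varepsilon)=C'\sqrt{\log m}$, with $C'$ so large that the output laws are within $1/(2m)$ in total variation. The laws of the two samples are then within $1/2$. Every estimator therefore errs by at least $d_L(\mu_+,\mu_-)/2$ with probability at least $1/4$ under one of the two queues. ∎

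### A.5 Proofs of the Remaining Results

**Proof of Corollary 2.3.** Apply Theorem 2.2 for every $L$ to see that the net-input laws agree.

The characteristic function of a nonnegative variable is the boundary value of a nonzero analytic function on a half-plane. It therefore cannot vanish on an interval. Dividing by it on a dense set and using continuity proves part 1.

For part 2, the Lévy measure of $S-T$ is determined by its law. Its restriction to $(0,\infty)$ is the Lévy measure of $S$, and its restriction to $(-\infty,0)$ is that of $-T$. Each input is thus determined up to a shift. Equality of the net inputs makes the two shifts equal. ∎

**Proof of Proposition 2.6.** Let $\mu$ and $\nu$ come from two service laws with the same Poisson rate $\lambda$ and the same law of $Y_k$. Both are atomless. They have the same $p>0$, since $\mathbb P(Y_k=0)=p^k$. By memorylessness, both have density $p\lambda e^{\lambda u}$ for $u<0$. Hence $\Delta_k^-=0$, and so $\Delta_k^+=0$.

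In $\mathcal TD(y)$, the part with $u\le-y$ is $D(y)$ times a nonnegative number. The remaining $u$ lie in an interval of length $2\eta$, whose mass is at most $2\lambda\eta$. Lemma A.1 and (3) give
$$p^{k-1}\|D\|_s\le C\sqrt{\beta+\eta}\,\|D\|_s .$$
Taking $\eta$ small and then $s$ large yields $D=0$ on $(0,L)$. Since $L$ is arbitrary, $\mu=\nu$. The service laws then agree, as in the preceding proof. ∎

**Proof of Theorem 2.7.** For any distribution function $F$ and its empirical version $\widehat F$ from $m$ observations, $\mathbb P(\|\widehat F-F\|_\infty>t)\le2e^{-2mt^2}$ (Massart, 1990). A union bound over the two windows gives $\widehat{\mathcal E}(\mu)\le r_m$ with probability at least $1-\alpha$.

On this event, $|\widehat{\mathcal E}(\nu)-\mathcal E(\nu,\mu)|\le r_m$ for every $\nu$. Consequently,
$$\mathcal E(\mu_{\widehat\theta},\mu)\le\inf_\theta\mathcal E(\mu_\theta,\mu)+2r_m+m^{-1/2},$$
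and every member $\nu$ of the confidence set satisfies $\mathcal E(\nu,\mu)\le2r_m$. Both claims follow from Theorem 2.2. ∎
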